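# A Short Stability Proof for Kernel-Based Extremum-Seeking Control with Nondegenerate Kernels, and a Counterexample for General Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based extremum-seeking control, due to Weekers, Saccon and van de Wouw, saves measurements by following the gradient of a fitted model whenever the cost is certain to decrease. Its stability theorem asserts convergence to an arbitrarily small neighborhood of the minimizers. We show that this assertion is false for general kernels, even with a quadratic cost, because the controller can stop measuring far from the optimum. We then give a short, elementary proof of the asserted conclusion under the original assumptions and one nondegeneracy condition on the kernel. The condition excludes no plant, cost or optimizer, since it can be met by adding any positive multiple of a squared exponential kernel. The proof also covers arbitrary twice continuously differentiable kernels if the descent test is given a positive threshold. It needs no composite Lyapunov function, comparison lemma or earlier stability theorem.

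## 1 Introduction

Sampled-data extremum-seeking control (ESC) minimizes the steady-state cost of an unknown dynamical system. An input is held until the transient has nearly died out, the output is sampled, and the samples are passed to an optimization algorithm. Each sample therefore costs a full waiting time.

Two kinds of stability analysis are available for such schemes. Teel and Popović (2001) and Hazeleger et al. (2022) use Lyapunov functions for the interconnection of plant and optimizer. Khong et al. (2013a,b) argue along trajectories, using the waiting time to make every sample accurate.

To reduce the number of samples, Weekers, Saccon and van de Wouw (2025), cited below as [WSW], insert gradient steps on a kernel model of the cost. Their main result, [WSW, Theorem 15], states that the optimizer state still converges to an arbitrarily small neighborhood of the minimizers. Its proof takes a composite Lyapunov inequality from Hazeleger et al. (2022, Theorem 13), constructs class-$\mathcal K$ decrease rates for the model steps, applies a comparison lemma twice, and merges the resulting estimates. We know of no other proof.

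The contribution of this paper is a direct proof, together with a correction of the statement. **The theorem cannot be proved in its stated generality:** Section 5 gives a counterexample that meets all of its hypotheses. Under those hypotheses, we prove that all runs are bounded for long waiting times, and that the full conclusion holds in each of the following cases:

- the kernel is nondegenerate (Definition 6), which can always be arranged without changing the norm bound on the cost;
- the controller measures infinitely often, which a positive threshold in its descent test enforces;
- the final model passes the descent test at every non-optimal point, as the proof in [WSW] tacitly assumes.

The proof tracks only the cost. Its treatment of measurements follows the trajectory viewpoint of Khong et al. (2013a,b). That cost-reducing model steps do not disturb a convergent base method is a familiar principle of surrogate optimization (Booker et al., 1999).

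The new part concerns runs that stop measuring. The acceptance tests hold for every function consistent with the data, so we apply them to the model itself and to small perturbations of it. For a nondegenerate kernel, this shows that measurements can stop only if the model equals the true cost.

Sections 2 and 3 describe the setting and the algorithm. Section 4 contains the stability analysis, Section 5 the counterexample, and Section 6 the conclusions. Proofs of the general results are in the appendices. Our notation is as follows.

- $\|x\|_{\mathcal Y}$ is the distance from $x$ to a set $\mathcal Y$, and $\mathcal Y+d\bar{\mathcal B}:=\{x:\|x\|_{\mathcal Y}\le d\}$.
- $\mathcal K_\infty$ is the class of continuous, strictly increasing, unbounded functions on $\mathbb R_{\ge0}$ that vanish at zero.
- $\theta_k\in\mathbb R^n$ is the optimizer state before step $k$.

## 2 Problem formulation

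### 2.1 Considered class of dynamical systems

The plant is time-invariant, with state $x$ in a Banach space, input $\theta\in\mathbb R^n$, and scalar output $y=h(x)$, where $h$ is continuous. Its trajectory from $x_0$ under a constant input is $x(\cdot,x_0,\theta)$.

**Assumption 1.**

(i) For each $\theta$, a nonempty closed set $\mathcal A(\theta)$ attracts all trajectories. The map $h$ is constant on $\mathcal A(\theta)$, and the output tends to a value $f(\theta)$ independent of $x_0$.

(ii) The cost $f$ is continuously differentiable. Its set $\mathcal C$ of global minimizers is nonempty and compact, and $\nabla f(\theta)=0$ exactly when $\theta\in\mathcal C$.

(iii) For all $\Delta_\theta,\Delta_x>0$, there is $L_h>0$ such that $|h(x)-f(\theta)|\le L_h\|x\|_{\mathcal A(\theta)}$ whenever $\|\theta\|_{\mathcal C}\le\Delta_\theta$ and $\|x\|_{\mathcal A(\theta)}\le\Delta_x$.

(iv) For all $\Delta_\theta>0$, there is $L_{\mathcal A}>0$ such that $\mathcal A(\theta)\subseteq\mathcal A(\theta')+L_{\mathcal A}\|\theta-\theta'\|\bar{\mathcal B}$ whenever $\|\theta\|_{\mathcal C},\|\theta'\|_{\mathcal C}\le\Delta_\theta$.

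(v) For all $\epsilon_1,\epsilon_2,\Delta_\theta,\Delta_x>0$, there is $T>0$ such that
$$\|x(t,x_0,\theta)\|_{\mathcal A(\theta)}\le\epsilon_1\|x_0\|_{\mathcal A(\theta)}+\epsilon_2$$
whenever $t\ge T$, $\|\theta\|_{\mathcal C}\le\Delta_\theta$ and $\|x_0\|_{\mathcal A(\theta)}\le\Delta_x$.

### 2.2 Standard parameter updates

The aim is to make $V:=f-\min f$ small. The optimizer consists of a set-valued map $F$ and dither functions $v_1,\dots,v_{n_v}$.

A *standard step* applies the inputs $\theta_k+v_j(\theta_k)$, $j=1,\dots,n_v$, in turn. Each is held for a waiting time $T$, after which the output is sampled. With $\widetilde Y$ the vector of samples, the step selects any
$$\theta_{k+1}\in F(\theta_k,\widetilde Y).$$
The vector of steady-state values $f(\theta+v_j(\theta))$ is denoted by $Y(\theta)$.

**Assumption 2.**

(i) The set $F(\theta,Y(\theta))$ is nonempty, compact and upper semicontinuous in $\theta$.

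(ii) There are $\omega_1,\omega_2,\rho\in\mathcal K_\infty$ and $\delta\ge0$ such that, for all $\theta$ and all $\theta'\in F(\theta,Y(\theta))$,
$$\omega_1(\|\theta\|_{\mathcal C})\le V(\theta)\le\omega_2(\|\theta\|_{\mathcal C}),\tag{1}$$
$$V(\theta')\le V(\theta)-\rho(V(\theta))+\delta.\tag{2}$$

(iii) Tuning the optimizer makes $\delta$ as small as desired.

(iv) For all $\Delta_\theta,\Delta_Y>0$, there is $L_Y>0$ such that
$$F(\theta,\widetilde Y)\subseteq F(\theta,Y(\theta))+L_Y\|\widetilde Y-Y(\theta)\|\bar{\mathcal B}$$
whenever $\|\theta\|_{\mathcal C}\le\Delta_\theta$ and $\|\widetilde Y\|\le\Delta_Y$.

(v) Each $v_j$ is bounded on bounded sets.

## 3 Extremum seeking using function approximation

### 3.1 Approximating the cost

A *kernel* is a symmetric, positive semidefinite, twice continuously differentiable function $\kappa$ on $\mathbb R^n\times\mathbb R^n$. Let $\mathcal H$ be its reproducing kernel Hilbert space. Every $g\in\mathcal H$ is continuously differentiable, and
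$$g(\theta)=\langle g,\kappa(\cdot,\theta)\rangle,\qquad \partial_jg(\theta)=\langle g,\partial_j'\kappa(\cdot,\theta)\rangle,\tag{3}$$
where $\partial'_j$ acts on the second argument (Steinwart and Christmann, 2008, Lemma 4.34 and Corollary 4.36).

The dataset $\mathcal D_k=\{(\widetilde\theta_i,\widetilde y_i)\}_{i=1}^{N_k}$ consists of a finite, possibly empty, initial dataset and all input-output pairs sampled before step $k$.

**Assumption 3.** Constants $\bar\delta$ and $\Gamma$ are known such that $f\in\mathcal H$, $\|f\|\le\Gamma$, and $|f(\widetilde\theta_i)-\widetilde y_i|\le\bar\delta$ for all data.

**Remark 4.** Assumptions 1–3 restate Assumptions 2, 4, 7 and 8 of [WSW], which are the hypotheses of their Theorem 15. The smoothness of $\kappa$ is assumed in their Section 3.2.

The model $m_k$ is the element of least norm in the closed convex set $\{g\in\mathcal H:|g(\widetilde\theta_i)-\widetilde y_i|\le\bar\delta,\ i\le N_k\}$. The functions consistent with all available information form the set
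$$\mathcal S_k:=\{g\in\mathcal H:\|g\|\le\Gamma,\ |g(\widetilde\theta_i)-\widetilde y_i|\le\bar\delta,\ i\le N_k\}.$$
Since $f$ fits the data and the element of least norm is unique,
$$f,m_k\in\mathcal S_k,\qquad\text{and}\qquad \|m_k\|<\Gamma\ \text{ if }\ m_k\ne f.\tag{4}$$
The feasibility of the least-norm model is also noted by Scharnhorst et al. (2023).

### 3.2 Kernel-based parameter updates

Fix $c\in(0,1)$. With $\theta^+:=\theta-\mu\nabla m_k(\theta)$, define
$$\underline b_k(\theta):=\inf_{g\in\mathcal S_k}\nabla g(\theta)^\top\nabla m_k(\theta),$$
$$\bar b_k(\theta,\mu):=\sup_{g\in\mathcal S_k}\big[g(\theta^+)-g(\theta)+c\mu\nabla g(\theta)^\top\nabla m_k(\theta)\big].$$

These are the bounds used in [WSW], where they are written as cone programs. By (3), each objective has the form $\sum_{i=1}^Nw_i\langle g,\ell_i\rangle$. Here $\ell_i=\kappa(\cdot,\widetilde\theta_i)$ and $w_i=0$ for $i\le N_k$, and the remaining $\ell_i$ represent the values and derivatives in the objective. Let $G$ be the Gram matrix of the $\ell_i$.

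**Proposition 5** ([WSW, Theorem 10]). *Under Assumption 3, $\underline b_k$ is the minimum, and $\bar b_k$ the maximum, of the corresponding function $w^\top G\beta$ over all $\beta\in\mathbb R^N$ with $\beta^\top G\beta\le\Gamma^2$ and $|(G\beta)_i-\widetilde y_i|\le\bar\delta$ for $i\le N_k$.*

*Proof.* See Appendix A. $\square$

**Algorithm 1** ([WSW]). Fix $0<\underline\mu\le\bar\mu$ and $\varrho\in(0,1)$. For $k=0,1,\dots$:

1. If $\mathcal D_k$ is nonempty and $\underline b_k(\theta_k)>0$, try $\mu=\bar\mu,\varrho\bar\mu,\varrho^2\bar\mu,\dots$ until $\bar b_k(\theta_k,\mu)\le0$ or $\mu<\underline\mu$.
2. If this search was carried out and ended at a gain $\mu_k$ with $\bar b_k(\theta_k,\mu_k)\le0$, take the *kernel-based step* $\theta_{k+1}=\theta_k-\mu_k\nabla m_k(\theta_k)$.
3. Otherwise, take a standard step and add its samples to the dataset.

As in [WSW], kernel-based steps take no time and leave the plant unchanged. At each such step $\mu_k\ge\varrho\underline\mu$, so the two tests give
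$$g(\theta_k)-g(\theta_{k+1})\ \ge\ c\varrho\underline\mu\,\nabla g(\theta_k)^\top\nabla m_k(\theta_k)\ >\ 0\qquad\text{for every }g\in\mathcal S_k.\tag{5}$$

### 3.3 Nondegenerate kernels

The following condition says that finitely many function values never determine a directional derivative.

**Definition 6.** A kernel is *nondegenerate* if, for every finite $\Omega\subset\mathbb R^n$, every $\theta\in\mathbb R^n$ and every unit vector $u$, some $p\in\mathcal H$ vanishes on $\Omega$ and has $u^\top\nabla p(\theta)\ne0$.

**Proposition 7.** *Let $\kappa_1(\theta,\theta')=\Phi(\theta-\theta')$ be a kernel with $\Phi$ integrable and not identically zero, such as a positive multiple of a squared exponential kernel. Then $\kappa_0+\kappa_1$ is nondegenerate for every kernel $\kappa_0$, including $\kappa_0=0$. If $f$ has norm at most $\Gamma$ in the space of $\kappa_0$, the same holds in the space of $\kappa_0+\kappa_1$.*

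*Proof.* See Appendix B. $\square$

Proposition 7 supplies examples and is not used in the stability proof.

## 4 Stability analysis for kernel-based extremum-seeking control

We use one lemma for each type of step. The initial plant state is described, as in [WSW], by a point $\psi_0\in\mathbb R^n$ with
$$\|x_0\|_{\mathcal A(\psi_0+v_{n_v}(\psi_0))}\le\Delta_x.\tag{6}$$

**Lemma 8.** *Let Assumptions 1 and 2 hold, and let $R,\Delta_x,\eta>0$. There is $T^*$ with the following property for all $T\ge T^*$. If (6) holds, the points $\psi_0,\theta_0,\dots,\theta_k$ lie in $\{V\le R\}$, and step $k$ is standard, then*
$$V(\theta_{k+1})\le V(\theta_k)-\rho(V(\theta_k))+\delta+\eta.$$

*Proof.* See Appendix C. $\square$

**Lemma 9.** *Let Assumptions 1–3 hold. Suppose a run has only finitely many standard steps, and let $m$ be its final model. Then $(\theta_k)$ has an accumulation point $\bar\theta$ with $\nabla m(\bar\theta)=0$. If the kernel is nondegenerate, then $m=f$.*

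*Proof.* See Appendix D. $\square$

**Theorem 10.** *Let Assumptions 1–3 hold, let $\Delta_\theta,\Delta_x,\varepsilon>0$, and put*
$$r:=\rho^{-1}(\delta+\varepsilon)+\delta+\varepsilon.$$
*There is $T^*$ such that every run of Algorithm 1 with $T\ge T^*$, $\|\theta_0\|_{\mathcal C},\|\psi_0\|_{\mathcal C}\le\Delta_\theta$ and (6) satisfies*
$$V(\theta_k)\le\max\{V(\theta_0)-s_k\varepsilon/2,\ r\}\qquad\text{for all }k,\tag{7}$$
*where $s_k$ counts the standard steps before step $k$. Moreover,*
$$V(\theta_k)\le r\quad\text{and}\quad\|\theta_k\|_{\mathcal C}\le\omega_1^{-1}(r)\qquad\text{for all large }k,\tag{8}$$
*provided that at least one of the following holds:*

*(a) the kernel is nondegenerate;*

*(b) the run has infinitely many standard steps;*

*(c) the run has finitely many standard steps, and its final dataset gives $\underline b_k(\theta)>0$ for all $\theta\notin\mathcal C$.*

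*Proof.* See Appendix E. $\square$

To recover the set in [WSW, Theorem 15], take any $\gamma,\delta_V>0$, and put $\varepsilon=(\gamma+\delta_V)/2$ and $\varphi(s)=2\rho^{-1}(s/2)+s$. Then $\varphi\in\mathcal K_\infty$, and (8) reads
$$\|\theta_k\|_{\mathcal C}\le\omega_1^{-1}\Big(\tfrac12\varphi(\gamma+2\delta+\delta_V)\Big).\tag{9}$$
The set is reached after finitely many steps, and $\varphi$ depends only on $\rho$. For fixed $\rho$ and $\omega_1$, the radius tends to zero with $\gamma$, $\delta$ and $\delta_V$.

One can also keep an arbitrary kernel and require a sufficient decrease, a common safeguard for surrogate steps (see, e.g., Taminiau et al., 2025).

**Corollary 11.** *Fix $\tau>0$ and replace the test $\underline b_k(\theta_k)>0$ in Algorithm 1 by $\underline b_k(\theta_k)>\tau$. Under Assumptions 1–3, with $T$ and the initial conditions as in Theorem 10, both (7) and (8) hold for every kernel.*

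*Proof.* The proof of (7) is unchanged. By (5) with $g=f$, each kernel-based step lowers $V\ge0$ by at least $c\varrho\underline\mu\tau$. There cannot be infinitely many consecutive such steps, so $s_k\to\infty$, and (7) gives (8). $\square$

**Remark 12.** Since $|f(\theta)|\le\Gamma\kappa(\theta,\theta)^{1/2}$, condition (1) rules out bounded kernels, including a squared exponential kernel used alone. The proofs cover this case too, in the following form. Suppose that, for some $R\ge\max\{r,V(\theta_0),V(\psi_0)\}$, the set $\{V\le R+\delta\}$ is compact and (2) holds on $\{V\le R\}$. Then (1) may be dropped, and the bounds on $V$ in Theorem 10 follow by using this $R$ in Appendix E.

## 5 Counterexample for general kernels

We now show that Assumptions 1–3 alone do not give convergence to a small neighborhood of $\mathcal C$.

**Plant and optimizer.** Write $\theta=(\xi,\zeta)\in\mathbb R^2$ and consider
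$$\dot x=-x+\theta,\qquad y=\|x\|^2.$$
Assumption 1 holds with $\mathcal A(\theta)=\{\theta\}$, $f=\xi^2+\zeta^2$, $\mathcal C=\{0\}$, $L_{\mathcal A}=1$ and $L_h=2\Delta_\theta+\Delta_x$.

Take the dithers $(-1,0),(1,0),(0,-1),(0,1)$ and the central difference update
$$F(\theta,Y)=\big\{\theta-\tfrac18(Y_2-Y_1,\ Y_4-Y_3)\big\}.$$
Then $F(\theta,Y(\theta))=\{\theta/2\}$. Assumption 2 holds with $\omega_1(s)=\omega_2(s)=s^2$, $\rho(s)=3s/4$, $L_Y=1$ and $\delta=0$.

**Kernel and parameters.** Let $\chi$ be a smooth function equal to $1$ on $(-\infty,4]$ and to $0$ on $[5,\infty)$. Put
$$p(\theta)=\chi(\xi)\zeta^2,\qquad q=f-p,\qquad\kappa(\theta,\theta')=q(\theta)q(\theta')+p(\theta)p(\theta').$$
The functions $q$ and $p$ are linearly independent, so they form an orthonormal basis of $\mathcal H$. In particular, $\|f\|=\sqrt2$.

Take $\bar\mu=1/4$ and any $\Gamma\ge\sqrt2$, $\bar\delta\in(0,1]$, $c\in(0,1/2]$, $\underline\mu\in(0,1/4]$ and $\varrho\in(0,1)$. Start at $\theta_0=(6,6)$ with no data and any plant state.

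Let $T$ be any waiting time for which the first four samples have error at most $\bar\delta$. Assumption 3 requires this, and it holds for all large $T$.

**The run.** The first step is standard and ends at $\theta_1=(\xi_1,\zeta_1)\in[11/4,13/4]^2$. At the four sampled inputs, $p=0$ and $q=f\ge61$. Hence every $g=\alpha q+\beta p\in\mathcal S_1$ has $61|\alpha-1|\le2\bar\delta$, so $\alpha\in[1/2,3/2]$. The data do not constrain $\beta$, so $m_1=\alpha_0q$ with $\alpha_0\in[1/2,3/2]$.

On the strip $0<\xi<4$, we have $g=\alpha\xi^2+\beta\zeta^2$ and $m_1=\alpha_0\xi^2$. Put $\lambda=\alpha_0/2\in[1/4,3/4]$. The first trial gain $\mu=1/4$ gives $\theta^+=((1-\lambda)\xi,\zeta)$, which is again in the strip. For every $g\in\mathcal S_1$,
$$\nabla g(\theta)^\top\nabla m_1(\theta)=4\alpha\alpha_0\xi^2\ge\xi^2>0,$$
$$g(\theta^+)-g(\theta)+c\mu\nabla g(\theta)^\top\nabla m_1(\theta)=\alpha\lambda\xi^2(\lambda-2+2c)<0.$$

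Both tests therefore succeed throughout the strip. By induction, no further sample is taken, so Assumption 3 holds along the whole run, and
$$\theta_k=\big((1-\lambda)^{k-1}\xi_1,\ \zeta_1\big),\qquad\|\theta_k\|_{\mathcal C}\ge11/4\qquad\text{for all }k\ge1.$$
This holds with $\delta=0$, for every admissible waiting time, and for arbitrarily small $\bar\delta$. It contradicts [WSW, Theorem 15].

**Remark 13.** The gap in [WSW] lies in the use of their Lemma 13. Its proof obtains a class-$\mathcal K$ decrease rate from $\underline b(\theta)>0$ at every $\theta\notin\mathcal C$, whereas the algorithm tests only the current iterate. In the example, the decrease of $V$ tends to zero while $V\to\zeta_1^2>0$, so no rate independent of $k$ exists. Theorem 10(c) covers the case in which their premise does hold.

**Remark 14.** The counterexample addresses the claim, made explicitly in [WSW], that the set (9) can be made arbitrarily small. If $\varphi$ may instead be chosen after $\gamma$, $\delta$ and $\delta_V$, then (9) asserts only ultimate boundedness. That reading follows from (7) for every kernel.

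## 6 Conclusion

Under the assumptions of [WSW] and for long waiting times, standard steps lower the cost by a fixed amount until it is small, and kernel-based steps never raise it. Convergence can therefore fail only if the controller stops measuring. With a general kernel, this can happen far from the optimum. With a nondegenerate kernel it happens only when the model is exact, and with a positive threshold in the descent test it cannot happen. In both cases the conclusion of [WSW, Theorem 15] follows by an elementary argument.

## Appendix A. Proof of Proposition 5

We condense the projection argument of Scharnhorst et al. (2023) and [WSW]. Let $\mathcal L=\operatorname{span}\{\ell_1,\dots,\ell_N\}$. Orthogonal projection onto $\mathcal L$ preserves every $\langle g,\ell_i\rangle$ and does not increase $\|g\|$. The objective thus takes the same values on $\mathcal S_k$ as on the nonempty compact set $\mathcal S_k\cap\mathcal L$. For $g=\sum_i\beta_i\ell_i$, we have $\langle g,\ell_i\rangle=(G\beta)_i$ and $\|g\|^2=\beta^\top G\beta$, which gives the stated programs. $\square$

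## Appendix B. Proof of Proposition 7

The space of a sum of kernels contains the space of each summand, and the inclusions do not increase norms (Aronszajn, 1950, Part I, Section 6). It therefore suffices to show that $\kappa_1$ is nondegenerate.

Suppose Definition 6 fails for $\Omega=\{z_1,\dots,z_J\}$, $\theta$ and $u$. The functional $p\mapsto u^\top\nabla p(\theta)$ then vanishes on the common null space of the evaluations at the $z_j$. It is therefore a linear combination of them, with coefficients $a_j$. Applying it to $p=\Phi(\cdot-z)$ gives
$$u^\top\nabla\Phi(\theta-z)=\sum_ja_j\Phi(z_j-z)\qquad\text{for all }z.$$
The right side is integrable in $z$, so the left side is too. Taking Fourier transforms yields $E(w)\widehat\Phi(w)=0$ for all $w$, where
$$E(w):=\mathrm i(u^\top w)e^{\mathrm iw^\top\theta}-\sum_ja_je^{\mathrm iw^\top z_j}.$$
Since $\widehat\Phi$ is continuous and not identically zero, the analytic function $E$ vanishes on an open set, and hence everywhere. But $|E(tu)|\ge t-\sum_j|a_j|>0$ for large $t$, a contradiction. $\square$

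## Appendix C. Proof of Lemma 8

We first fix the required accuracy, and then show that one waiting time achieves it at every sample.

*Step 1.* By (1), the sets $K=\{V\le R\}$ and $K'=\{V\le R+\delta\}$ are compact. By Assumption 2(v), some compact set $U$ contains $\theta+v_j(\theta)$ for all $\theta\in K$ and all $j$.

Take $L_{\mathcal A}$ for inputs in $U$, and $L_h$ for inputs in $U$ and the bound $\Delta_x$. Take $L_Y$ for points in $K$ and the bound $\Delta_Y=\sqrt{n_v}\,(\max_U|f|+L_h\Delta_x)$. Since $V$ is continuous and $K'$ is compact, there is $d\in(0,\Delta_x]$ such that
$$V(z)\le V(z')+\eta\quad\text{whenever }z'\in K'\text{ and }\|z-z'\|\le L_Y\sqrt{n_v}\,L_hd.\tag{10}$$
Put $D=\Delta_x+L_{\mathcal A}\operatorname{diam}U$. Let $T^*$ be given by Assumption 1(v) for inputs in $U$, initial distances at most $D$, $\epsilon_1=d/(2D)$ and $\epsilon_2=d/2$.

*Step 2.* Suppose the plant is within $\Delta_x$ of $\mathcal A(z)$ for some $z\in U$, and an input $z'\in U$ is applied. By Assumption 1(iv), the plant starts within $D$ of $\mathcal A(z')$. After time $T\ge T^*$, it is within $d\le\Delta_x$ of $\mathcal A(z')$.

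By induction from (6), this applies to every sample up to and including step $k$. Each therefore has error at most $L_hd$. At step $k$, it follows that $\|\widetilde Y-Y(\theta_k)\|\le\sqrt{n_v}\,L_hd$ and $\|\widetilde Y\|\le\Delta_Y$.

By Assumption 2(i) and (iv), $\theta_{k+1}$ is within $L_Y\sqrt{n_v}\,L_hd$ of some $\theta'\in F(\theta_k,Y(\theta_k))$. By (2), $\theta'\in K'$. Combining (10) with (2) proves the lemma. $\square$

## Appendix D. Proof of Lemma 9

For all large $k$, the step is kernel-based, $m_k=m$, and $\mathcal S_k$ is a fixed set $\mathcal S$. We apply (5) to three choices of $g$.

*Step 1: $g=f$.* The sequence $V(\theta_k)$ is eventually decreasing, so $(\theta_k)$ is bounded. Also, $\nabla m(\theta_k)\ne0$ by (5). Along a subsequence, therefore, $\theta_k\to\bar\theta$ and $\nabla m(\theta_k)/\|\nabla m(\theta_k)\|\to u$, a unit vector.

*Step 2: $g=m$.* This choice is allowed by (4), and gives
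$$m(\theta_k)-m(\theta_{k+1})\ge c\varrho\underline\mu\,\|\nabla m(\theta_k)\|^2.$$
The sequence $m(\theta_k)$ is bounded and eventually decreasing, so the left side tends to zero. Hence $\nabla m(\bar\theta)=0$. This is the usual line-search argument (Nocedal and Wright, 2006, Chapter 3), applied to the model.

*Step 3: $g=m+p$.* Suppose the kernel is nondegenerate and $m\ne f$, so that $\|m\|<\Gamma$ by (4). Definition 6 provides $p\in\mathcal H$ that vanishes at all data inputs and has $u^\top\nabla p(\bar\theta)\neq0$. Scale $p$ so that $u^\top\nabla p(\bar\theta)<0$ and $\|p\|\le\Gamma-\|m\|$.

Then $m+p\in\mathcal S$, so (5) gives $\nabla(m+p)(\theta_k)^\top\nabla m(\theta_k)>0$. Dividing by $\|\nabla m(\theta_k)\|$ and passing to the limit along the subsequence, we obtain
$$0\le u^\top\nabla(m+p)(\bar\theta)=u^\top\nabla p(\bar\theta)<0.$$
This contradiction shows that $m=f$. $\square$

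## Appendix E. Proof of Theorem 10

*Step 1.* Take $T^*$ from Lemma 8 with $R=\max\{\omega_2(\Delta_\theta),r\}$ and $\eta=\varepsilon/2$. We prove (7) by induction. It holds for $k=0$. If it holds up to $k$, then $\psi_0,\theta_0,\dots,\theta_k$ lie in $\{V\le R\}$.

If step $k$ is kernel-based, then $V(\theta_{k+1})\le V(\theta_k)$ by (5) with $g=f$.

If step $k$ is standard, Lemma 8 applies. It gives $V(\theta_{k+1})\le V(\theta_k)-\varepsilon/2$ when $V(\theta_k)\ge\rho^{-1}(\delta+\varepsilon)$, and $V(\theta_{k+1})\le r$ otherwise. In every case, (7) holds at $k+1$.

*Step 2.* If $s_k\to\infty$, then (7) and (1) give (8). Otherwise, take $m$ and $\bar\theta$ from Lemma 9. In case (a), $\nabla f(\bar\theta)=\nabla m(\bar\theta)=0$, so $\bar\theta\in\mathcal C$. In case (c), $\nabla m(\bar\theta)=0$ gives $\underline b_k(\bar\theta)=0$, so again $\bar\theta\in\mathcal C$. The eventually decreasing sequence $V(\theta_k)$ thus tends to $V(\bar\theta)=0<r$, and (8) follows. $\square$

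## References

Aronszajn, N., 1950. Theory of reproducing kernels. *Transactions of the American Mathematical Society* 68, 337–404.

Booker, A.J., Dennis, J.E., Frank, P.D., Serafini, D.B., Torczon, V., Trosset, M.W., 1999. A rigorous framework for optimization of expensive functions by surrogates. *Structural Optimization* 17, 1–13.

Hazeleger, L., Nešić, D., van de Wouw, N., 2022. Sampled-data extremum-seeking framework for constrained optimization of nonlinear dynamical systems. *Automatica* 142, 110415.

Khong, S.Z., Nešić, D., Tan, Y., Manzie, C., 2013a. Trajectory-based proofs for sampled-data extremum seeking control. *Proceedings of the American Control Conference*.

Khong, S.Z., Nešić, D., Tan, Y., Manzie, C., 2013b. Unified frameworks for sampled-data extremum seeking control: global optimisation and multi-unit systems. *Automatica* 49, 2720–2733.

Nocedal, J., Wright, S.J., 2006. *Numerical Optimization*, 2nd ed. Springer.

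Scharnhorst, P., Maddalena, E.T., Jiang, Y., Jones, C.N., 2023. Robust uncertainty bounds in reproducing kernel Hilbert spaces: a convex optimization approach. *IEEE Transactions on Automatic Control* 68. arXiv:2104.09582.

Steinwart, I., Christmann, A., 2008. *Support Vector Machines*. Springer.

Taminiau, T., Massart, E., Grapiglia, G.N., 2025. Enhancing finite-difference-based derivative-free optimization methods with machine learning. arXiv:2502.07435.

Teel, A.R., Popović, D., 2001. Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming. *Proceedings of the American Control Conference*.

[WSW] Weekers, W., Saccon, A., van de Wouw, N., 2025. Data-efficient extremum-seeking control using kernel-based function approximation. arXiv:2501.16921.
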